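# Almost Sure Representations of Stochastic Approximation Processes with an Arbitrary Jacobian and with Discontinuous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruppert (1982) represented a stochastic approximation process with gains $1/n$ as a weighted average of its disturbances, provided that it converges to a root at which all eigenvalues of the Jacobian have sufficiently large real parts. We remove the eigenvalue condition. Suppose that the regression function has an $\eta$-Hölder derivative and that the partial sums of the disturbances are $O(n^{1-\gamma+\varepsilon})$ for every $\varepsilon>0$, where $0<\gamma\le 1/2$. Then every path which converges to a point or to a periodic orbit is the sum of a solution of the mean differential equation, a weighted average of past and future disturbances, and a remainder $O(n^{-(1+\eta)\gamma+\varepsilon})$. This exponent is best possible. We also treat noise which depends discontinuously on the iterate and satisfies square-root discrepancy bounds. If the derivative is Lipschitz, such noise can be evaluated along a noiseless curve at a cost $O(n^{-2/3+\varepsilon})$. Under these bounds the exponent $2/3$ is best possible, even for the recursive median.

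*AMS subject classifications.* Primary 62L20; secondary 60F15.

*Key words and phrases.* Stochastic approximation, strong representation, dependent noise, degenerate root, shadowing, recursive quantiles.

## 1. Introduction

Consider the recursion

$$X_{n+1}=X_n-n^{-1}\bigl(f(X_n)+u_n\bigr),\qquad n\ge1, \tag{1.1}$$

in $R^k$, together with its mean differential equation

$$\dot x=-f(x). \tag{1.2}$$

In the Robbins-Monro (RM) process, $u_n$ is an error of observation. In the Kiefer-Wolfowitz (KW) process, $f$ is a gradient and $u_n=n^{-2\tau}\beta_n+n^{\tau}e_n$, the two terms being the bias and the noise of a difference quotient.

Following Kersting (1977), Ruppert (1982, Theorem 3.1) proved a representation of $X_n$ which needs no martingale structure. Suppose that $X_n\to0$ and $f(x)=Dx+O(\|x\|^{1+\eta})$, and that the averages of the $u_n$ are roughly of order $n^{-\gamma}$. In essence, his theorem states that

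$$X_{n+1}=-\sum_{j\le n}j^{-1}(j/n)^Du_j+O(n^{-\gamma-\varepsilon})\quad\text{for some }\varepsilon>0, \tag{1.3}$$

provided that the least real part $\lambda$ of an eigenvalue of $D$ exceeds $\gamma$.

Later authors have reached $\lambda>0$. For martingale noise, Zhang (2016) finds the leading term when $0<\lambda<1/2$ and a Gaussian approximation when $\lambda\ge1/2$. In one dimension, Maulik, Roy and Sadhukhan (2024) expand $X_n$ in powers of $n^{-\lambda}$ and prove a law of the iterated logarithm for the remainder. They use about $1/(2\lambda)$ derivatives of $f$ and leave the case $\lambda=0$ open. In another line of work, Hirsch (1994) and Benaïm (1996) show that a perturbed path follows a single solution of (1.2), under a condition on the expansion rate of the flow. Eirola, Nevanlinna and Pilyugin (1997) study weighted shadowing. Results of this kind bound the distance to the solution, but do not express it in terms of the disturbances.

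Our Theorem 3.1 states that

$$X_{n+1}=x(\log n)+Z_n+O(n^{-(1+\eta)\gamma+\varepsilon})\quad\text{for every }\varepsilon>0, \tag{1.4}$$

where $x$ solves (1.2). The term $Z_n$ averages the past disturbances in the strongly contracting directions and the future disturbances in all other directions. We assume that the path is bounded, that $f'$ is $\eta$-Hölder, and that the linearization along the path is regular in the sense of Lyapunov.

Regularity is automatic when the path converges, whatever the Jacobian at its limit. Thus singular Jacobians, saddle points and nonisolated roots are all allowed. Regularity is also automatic when the path approaches a periodic orbit. Examples show that it cannot be omitted in general and that the exponent in (1.4) cannot be raised. Our condition on the noise is necessary, as in the work of Chong, Wang and Kulkarni (1999) on rates of convergence. Theorem 3.2 gives versions with constant weights, one of which contains Ruppert's theorem.

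A second limitation of (1.3) appears when $u_n=e_n(X_n)$ depends on the iterate. Both the hypothesis and the approximating sum then involve the process being studied. Englund, Holst and Ruppert (1989) and Gerencsér (2006) obtain representations for such recursions from mixing assumptions. For discontinuous updates, Fort, Moulines, Schreck and Vihola (2016) prove convergence under Markovian noise, and Chau, Kumar, Rásonyi and Sabanis (2019) bound the error for fixed gains under mixing. Li, Lei and Wu (2026) give a Bahadur representation for quantile recursions with dependent data and slowly decreasing gains.

Theorem 3.3 treats discontinuous updates one sample path at a time. It assumes only discrepancy bounds for the noise along noiseless curves, and for $\eta\ge1/3$ its remainder is $O(n^{-2/3+\varepsilon})$. Theorem 4.2 shows that $2/3$ is the exact exponent under such bounds. For the sample quantile, the same bounds give Bahadur's exponent $3/4$.

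The proof of (1.4) uses the classical method of Lyapunov and Perron; see Coppel (1965) and Barreira and Valls (2008). Lemmas 3.1, 3.3, 3.4 and 3.5 are variants of standard facts from that theory, proved here in the form we need. We subtract $Z_n$ first and apply the method to the corrected path. Sums over the future are familiar from martingale tail sums (Heyde, 1977). The dyadic decomposition in Lemma 3.6 is in the spirit of Davie (2007).

Section 2 lists the assumptions and Section 3 contains the general theorems. Section 4 applies them in one dimension.

## 2. Notation and assumptions

For a square matrix $M$ and $s>0$, put $s^M=\exp((\log s)M)$. We write $O^*(b_n)$ for a sequence which is $O(n^\varepsilon b_n)$ for every $\varepsilon>0$. For functions of $t=\log n$, the symbol $O^*(b(t))$ means $O(e^{\varepsilon t}b(t))$ for every $\varepsilon>0$. The letter $C$ denotes constants which may change from line to line.

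The general results concern a single sample path. All constants, matrices and solutions of (1.2) may depend on that path, and no measurability of this dependence is asserted.

**B1.** Equation (1.1) holds, $f$ is locally bounded, and the sequence $X_n$ is bounded.

**B2.** On an open set containing all limit points of $X_n$, the function $f$ has a derivative $f'$ which is Hölder continuous with exponent $\eta\in(0,1]$.

**B3.** We have $0<\gamma\le1/2$ and $\sum_{j\le n}u_j=O^*(n^{1-\gamma})$.

Let $A_n=f'(X_n)$, with $A_n=0$ for the finitely many $X_n$ outside the open set in B2. Define

$$\Phi_1=I,\qquad \Phi_n=(1-n^{-1})^{A_n}\Phi_{n-1}.$$

If $A_n\equiv D$, then $\Phi_n=n^{-D}$.

**B4.** There is a real matrix $\Lambda$ such that $\Phi_nn^{\Lambda}$ and its inverse are $O^*(1)$.

Let $P_a$ be the spectral projection of $\Lambda$ belonging to the eigenvalues with real part at least $a$, and let $Q_a=I-P_a$. For a sequence $u=(u_j)$, put

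$$Z_n^a(u)=-\sum_{j\le n}j^{-1}\Phi_nP_a\Phi_j^{-1}u_j+\sum_{j>n}j^{-1}\Phi_nQ_a\Phi_j^{-1}u_j. \tag{2.1}$$

Given a matrix $D$, let $\bar Z^a_n(u)$ be the same expression with $\Phi_n=n^{-D}$ and $\Lambda=D$.

The last assumption is used only for state-dependent noise. Fix a globally Lipschitz map $g:R^k\to R^k$; the cases of interest are $g=f$ and $g=0$. A *reference curve* is a sequence $z_j=z(\log j)$, where $\dot z=-g(z)$.

**B5.** We have $u_n=e_n(X_n)$ for functions $e_n:R^k\to R^k$. For all $M,\varepsilon>0$ there is a $C$ such that

$$\Bigl\|\sum_{j\in J}e_j(z_j)\Bigr\|\le Cn^\varepsilon|J|^{1/2}, \tag{2.2}$$

$$\Bigl\|\sum_{j\in J}\bigl(e_j(z_j)-e_j(\tilde z_j)\bigr)\Bigr\|\le Cn^\varepsilon\bigl(1+(|J|r)^{1/2}\bigr), \tag{2.3}$$

$$\sum_{j\in J}\ \sup_{\|y-z_j\|\le r}\|e_j(y)-e_j(z_j)\|\le Cn^\varepsilon(1+|J|r). \tag{2.4}$$

These bounds are required for all $n$, all intervals of integers $J\subset[n,2n)$, and all reference curves and numbers $r$ with $\|z_n\|\le M$ and $\|z_n-\tilde z_n\|\le r\le M$.

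**Remarks.** For $0<a<1$, partial summation shows that $\sum_{j\le n}u_j=O^*(n^{1-a})$ if and only if the tails

$$w_n=\sum_{j>n}j^{-1}u_j$$

exist and are $O^*(n^{-a})$. We use both forms of B3.

Assumption B4 places no restriction on the eigenvalues of $\Lambda$. Lemma 3.4 verifies it in the main cases.

Here is a sufficient condition for B5. Let $e_j(x)=H(x,\xi_j)-EH(x,\xi_j)$, where $H$ is bounded and $(\xi_j)$ is stationary and strongly mixing at a geometric rate. Suppose that $\sup_{\|y-x\|\le r}\|H(y,\xi_1)-H(x,\xi_1)\|$ is measurable and has mean at most $Cr$. Then, for any given $g$, the bounds (2.2) to (2.4) hold almost surely.

To see this, use Theorem 2 of Merlevède, Peligrad and Rio (2009). For a sum $S$ of $m\ge2$ centered, uniformly bounded, geometrically mixing variables $V_i$, it gives

$$P(|S|>s)\le2\exp\{-cs^2/(mv+1+s\log^2m)\},\qquad v=\sup_i\sum_{j\ge i}|\operatorname{Cov}(V_i,V_j)|.$$

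In (2.2), $v=O(1)$. In (2.3) and (2.4) the summands have mean absolute value $O(r)$, so $v=O(r\log n)$ for $r\ge1/n$. Apply the Borel-Cantelli lemma over all $J$, dyadic $r\ge1/n$, and $z_n,\tilde z_n$ in a grid of mesh $1/n$. Then (2.4) extends the three bounds from the grid to all curves.

## 3. General results

We work in logarithmic time. Let $A(t)$, $t\ge0$, be a bounded measurable matrix function, and let $\dot\Phi=-A\Phi$ with $\Phi(0)=I$. Call $A$ *regular* if, for some real matrix $\Lambda$, the function $L(t)=\Phi(t)e^{t\Lambda}$ and its inverse are $O^*(1)$. In that case define, for $t\ge T\ge0$,

$$G_{a,T}h(t)=\int_T^t\Phi(t)P_a\Phi(s)^{-1}h(s)\,ds-\int_t^\infty\Phi(t)Q_a\Phi(s)^{-1}h(s)\,ds.$$

When the integrals converge, $v=G_{a,T}h$ solves $\dot v=-Av+h$. Put $\|h\|_b=\sup_{t\ge T}e^{bt}\|h(t)\|$. Given $a$, let $a'<a$ be such that no eigenvalue of $\Lambda$ has real part in $[a',a)$.

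**Lemma 3.1.** *Let $A$ be regular and $a'<b<b_1<a$. Then $\|G_{a,T}h\|_b\le C\|h\|_{b_1}$, with $C$ independent of $T$. Consequently, for $a'<\beta\le a$, the operator $G_{a,T}$ preserves the order $O^*(e^{-\beta t})$. If $A\equiv\Lambda$, the inequality also holds with $b=b_1$.*

**Proof.** Put $\varepsilon=b_1-b$ and choose $a''\in(b_1,a)$. Since $\Phi(t)=L(t)e^{-t\Lambda}$,

$$\|\Phi(t)P_a\Phi(s)^{-1}\|\le Ce^{\varepsilon t}e^{-a''(t-s)}\quad(0\le s\le t),$$

$$\|\Phi(t)Q_a\Phi(s)^{-1}\|\le Ce^{\varepsilon s}e^{a'(s-t)}\quad(s\ge t\ge0).$$

If $L\equiv I$, these bounds hold with $\varepsilon=0$. Integrate them against $e^{-b_1s}$. □

For $\log n\le t<\log(n+1)$, put $w(t)=w_n$.

**Lemma 3.2.** *Let $A$ be regular, and take $\Phi_n=\Phi(\log n)$ in (2.1). Let $u$ be any sequence whose tails satisfy $w_n=O^*(n^{-a})$, where $a>0$. Then the series in (2.1) converges. Moreover, there is a function $Z$ such that $Z-w$ is locally absolutely continuous and*

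$$Z(\log n)=Z^a_n(u),\qquad Z(t)=O^*(e^{-at}),\qquad \frac{d}{dt}(Z-w)=-AZ. \tag{3.1}$$

**Proof.** Take $Z=w-G_{a,0}(Aw)-\Phi P_aw_0$. The last two properties follow from Lemma 3.1. Since the derivative of $\Phi^{-1}$ is $\Phi^{-1}A$,

$$\int_{\log j}^{\log(j+1)}\Phi^{-1}Aw\,ds=\Phi_{j+1}^{-1}w_{j+1}-\Phi_j^{-1}w_j+\frac{\Phi_{j+1}^{-1}u_{j+1}}{j+1}.$$

Also $Q_a\Phi_j^{-1}w_j=O^*(j^{a'-a})\to0$. Summing over $j$, we find that the series converges and that

$$G_{a,0}(Aw)(\log n)=w_n-\Phi_nP_aw_0-Z_n^a(u).\qquad\square$$

We now interpolate the process. For $\log n\le t<\log(n+1)$ put $X(t)=X_{n+1}$ and, unless stated otherwise, $A(t)=A_{n+1}$. Then $\Phi(\log n)=\Phi_n$, and B4 says that $A$ is regular.

Let $Y$ be the piecewise linear function with $Y(\log n)=X_{n+1}-w_n$. Its increment over $[\log n,\log(n+1)]$ is $-f(X_{n+1})/(n+1)$. Hence

$$\dot Y=-f(X)+O(e^{-t}\|f(X)\|),\qquad X=Y+w+O(e^{-t}\|f(X)\|). \tag{3.2}$$

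Under B1, both errors are $O(e^{-t})$.

**Lemma 3.3.** *Assume B1, B2 and B4, and let $0<c<a$. Suppose that $y$ is locally absolutely continuous, $y-X=O(e^{-ct})$, and $d=\dot y+f(y)=O^*(e^{-at})$. Then (1.2) has a solution $x$, defined for large $t$, with $x-y=O^*(e^{-at})$.*

**Proof.** Choose $\max(a',c)<b<b_1<\min(a,b+\eta c)$, and put

$$N(t,v)=A(t)v-f(y(t)+v)+f(y(t)).$$

Then $N(t,0)=0$. For large $t$, B2 shows that $N(t,\cdot)$ has Lipschitz constant at most $Ce^{-\eta ct}$ on the ball $\|v\|\le e^{-bt}$. Thus, for continuous $v,\tilde v$ in the unit ball of $\|\cdot\|_b$,

$$\|N(\cdot,v)-N(\cdot,\tilde v)\|_{b_1}\le Ce^{-(b+\eta c-b_1)T}\|v-\tilde v\|_b.$$

Also $\|d\|_{b_1}\to0$ as $T\to\infty$. By Lemma 3.1, the map $v\mapsto G_{a,T}(N(\cdot,v)-d)$ is a contraction of that unit ball when $T$ is large. If $v$ is its fixed point, then $x=y+v$ solves (1.2).

Suppose that $v=O^*(e^{-\beta t})$ with $b\le\beta\le a$. Then $N(\cdot,v)-d=O^*(e^{-\min(a,\beta+\eta c)t})$, and Lemma 3.1 gives the same order for $v$. Finitely many repetitions reach $\beta=a$. □

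**Theorem 3.1.** *Assume B1 to B4. Then $Z_n^\gamma(u)=O^*(n^{-\gamma})$, and (1.2) has a solution $x$, defined for large $t$, such that*

$$X_{n+1}=x(\log n)+Z_n^\gamma(u)+O^*(n^{-(1+\eta)\gamma}). \tag{3.3}$$

*For any vector $c$, the same is true with $Z_n^\gamma(u)+\Phi_nP_\gamma c$ in place of $Z_n^\gamma(u)$, and with $x$ depending on $c$.*

*Conversely, assume B1 and B2, and let $0<\gamma\le1/2$. If $X_{n+1}-x(\log n)=O^*(n^{-\gamma})$ for some solution $x$, then B3 holds.*

**Proof.** Take $Z$ from Lemma 3.2 with $a=\gamma$. Adding $\Phi P_\gamma c$ to $Z$ preserves the last two properties in (3.1), so the argument below covers every $c$.

Put $y=Y+w-Z$. This function is locally absolutely continuous, and $y(\log n)=X_{n+1}-Z(\log n)$. By (3.1) and (3.2), we have $y=X-Z+O(e^{-t})$ and

$$\dot y+f(y)=f(X-Z)-f(X)+f'(X)Z+O(e^{-t}\|f(X)\|). \tag{3.4}$$

The right side is $O(\|Z\|^{1+\eta}+e^{-t})=O^*(e^{-(1+\eta)\gamma t})$. Lemma 3.3 now gives (3.3).

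For the converse, put $d_n=X_{n+1}-x(\log n)$. We have

$$x(\log n)-x(\log(n-1))=-n^{-1}f(x(\log(n-1)))+O(n^{-2}).$$

Subtracting this from (1.1) gives $n^{-1}u_n=d_{n-1}-d_n+O^*(n^{-1-\gamma})$. Hence $w_n=O^*(n^{-\gamma})$. □

**Lemma 3.4.** *A bounded measurable matrix function $A(t)$ which tends to a matrix $D$ is regular, and the eigenvalues of $\Lambda$ may be taken to be the real parts of those of $D$. Consequently, under B1 to B3, Assumption B4 holds if $X_n$ converges or if its set of limit points is a periodic orbit of (1.2).*

**Proof.** Let $\lambda_1\ge\dots\ge\lambda_k$ be the real parts, counted with multiplicity. Fix $i$, put $a=\lambda_i$, and form $P_a$ and $G_{a,T}$ for the constant matrix $D$. Let $a'<b<a$, and let $c$ be in the range of $P_a$. For large $T$, independent of $c$, Lemma 3.1 shows that

$$v\mapsto e^{-(t-T)D}c+G_{a,T}((D-A)v)$$

is a contraction for $\|\cdot\|_b$. Its fixed point solves $\dot v=-Av$ and satisfies $P_av(T)=c$.

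Thus the solutions of order $O(e^{-bt})$ form a space of dimension at least $i$. These spaces decrease as $b\uparrow a$, so their intersection also has dimension at least $i$. We can therefore choose linearly independent solutions $v_i=O^*(e^{-\lambda_it})$, $1\le i\le k$.

Write $(v_1,\dots,v_k)=\Phi S$ and put $\Lambda=S\operatorname{diag}(\lambda_i)S^{-1}$. Then $L=O^*(1)$, and

$$\log\det L(t)=\int_0^t\operatorname{tr}(D-A)\,ds=o(t).$$

Cramer's rule gives $L^{-1}=O^*(1)$. This proves the first assertion and settles the convergent case.

Now let the limit set be the orbit of a nonconstant periodic solution $p$. This orbit is a $C^2$ closed curve, so the nearest-point projection onto it is $C^1$ in a neighborhood. Write the projection of $Y(t)$ as $p(\theta(t))$, with $\theta$ continuous. By (3.2), $X-p(\theta)\to0$ and $\dot\theta\to1$.

Floquet's theorem provides a real, periodic, invertible matrix function $\Psi$ and a real matrix $M$ with $\Psi'=-f'(p)\Psi+\Psi M$. The substitution $v=\Psi(\theta(t))\tilde v$ turns $\dot v=-Av$ into $\dot{\tilde v}=-(M+o(1))\tilde v$. The latter system is regular, and $\Psi$ and $\Psi^{-1}$ are bounded. Hence $A$ is regular. □

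**Corollary 3.1.** *Assume B1 to B3. If $X_n$ converges, or if its limit set is a periodic orbit, then (3.3) holds, whatever the eigenvalues or Floquet exponents may be.*

Away from critical exponents, the factor $n^\varepsilon$ implicit in (3.3) can be removed.

**Lemma 3.5.** *Let $\ell(t)=(\log(t+3))^p$ with $p\ge0$, and suppose that no eigenvalue of $D$ has real part $a$. Let $v=O^*(e^{-at})$ satisfy $\dot v=-(D+o(1))v+h$. If $h=O(e^{-at}\ell)$, then $v=O(e^{-at}\ell)$. If $h=o(e^{-at}\ell)$, then $v=o(e^{-at}\ell)$.*

**Proof.** After multiplying by $e^{at}$, we may take $a=0$. Form $G_{0,T}$ for the constant matrix $D$. The function $v-G_{0,T}(\dot v+Dv)$ solves the homogeneous equation and is $O^*(1)$, so it decays exponentially. Hence, with $c>0$ and $C$ independent of $T$,

$$\|v(t)\|\le C_Te^{-2ct}+C\int_T^\infty e^{-2c|t-s|}\|\dot v(s)+Dv(s)\|\,ds. \tag{3.5}$$

For $0<\delta\le c$, the number $M_\delta=\sup_{t\ge T}\|v(t)\|e^{-\delta t}/\ell(t)$ is finite. Since $\ell(s)\le\ell(t)(1+|t-s|)^p$, inequality (3.5) gives $M_\delta\le C_T'+M_\delta/2$ for large $T$, uniformly in $\delta$. Letting $\delta\downarrow0$ shows that $v=O(\ell)$.

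If $h=o(\ell)$, it follows that $\dot v+Dv=o(\ell)$. Then (3.5) and dominated convergence give $v=o(\ell)$. □

**Theorem 3.2.** *Assume B1 and B3, and suppose that $X_n\to0$.*

*(i) Assume B2 and put $D=f'(0)$. Suppose that $w_n=O(r_n)$, where $r_n=n^{-\gamma}(\log\log n)^{1/2}$, and that no eigenvalue of $D$ has real part $\gamma$. Then, for a solution $x$ of (1.2),*

$$X_{n+1}=x(\log n)+\bar Z_n^\gamma(u)+o(r_n). \tag{3.6}$$

*If no eigenvalue has real part $(1+\eta)\gamma$ either, then (3.3) holds with remainder $O(r_n^{1+\eta})$.*

*(ii) In place of B2, assume only that $f(x)=Dx+O(\|x\|^{1+\eta})$ as $x\to0$, with $0<\eta\le1$. Suppose that the least real part $\lambda$ of an eigenvalue of $D$ is positive, and put $\mu=\min(\lambda,\gamma)$. Then, for some vector $c$,*

$$X_{n+1}=n^{-D}c+\bar Z_n^\gamma(u)+O^*(n^{-(1+\eta)\mu}). \tag{3.7}$$

**Proof.** Let $\bar Z$ be the function of Lemma 3.2 for the constant matrix $D$ and $a=\gamma$.

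(i) Assumption B4 holds by Lemma 3.4. Let $Z$, $y$ and $x$ be as in the proof of Theorem 3.1, and put $r(t)=e^{-\gamma t}(\log(t+3))^{1/2}$. We apply Lemma 3.5 three times.

First, $v=Z-w$ satisfies $\dot v=-Av-Aw$, so $Z=O(r)$. Next, $v=Z-\bar Z$ satisfies $\dot v=-Dv-(A-D)Z$, so $Z-\bar Z=o(r)$. This proves (3.6). Finally, by (3.4), $v=y-x$ satisfies $\dot v=-(D+o(1))v+O(r^{1+\eta})$. Under the additional condition, this gives $y-x=O(r^{1+\eta})$.

(ii) We can write $f(X(t))=A(t)X(t)$ with a bounded matrix function $A(t)\to D$. By (3.2), $\dot Y=-AY+O^*(e^{-\gamma t})$. By Lemma 3.4, $A$ is regular and $P_\mu=I$. Lemma 3.1 then gives $Y=O^*(e^{-\mu t})$, and so $X=O^*(e^{-\mu t})$.

It follows that $y=Y+w-\bar Z$ satisfies $\dot y=-Dy+h$ with $h=O^*(e^{-(1+\eta)\mu t})$. Hence $y=e^{-tD}c+G_{(1+\eta)\mu,0}h$, where the operator is formed for $D$. Lemma 3.1 gives (3.7). □

**Remark.** Part (ii) contains Theorem 3.1 of Ruppert (1982). His assumptions give B3 by partial summation, and they include $\lambda>\gamma$. Then $Q_\gamma=0$, and (3.7) yields (1.3) for every $\varepsilon<\min(\lambda-\gamma,\eta\gamma)$.

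If $\gamma=1/2-\tau$, the contribution of the $e_j$ to $n^\gamma\bar Z_n^\gamma(u)$ is his weighted sum. If $\gamma=2\tau$, his assumption $\beta_n=\beta+O(n^{-\rho})$ makes the contribution of the $\beta_j$ equal to $-(D-2\tau I)^{-1}\beta+O(n^{-\varepsilon})$ for some $\varepsilon>0$. A contribution whose exponent exceeds $\gamma$ is negligible by Lemma 3.2. In his boundary case $\gamma=0$, convergence forces $\beta=0$, and one applies (3.7) with $\min(\rho,1/2)$ in place of $\gamma$.

The next two examples show that Theorem 3.1 is sharp in two respects.

**Example 3.1** (the exponent). Fix $\gamma$, $\eta$ and any real $D\ne\gamma$, and put $\kappa=(1+\eta)\gamma$. Let $f(x)=Dx+|x|^{1+\eta}$ and $X_{n+1}=n^{-\gamma}$, and define $u_n$ by (1.1). Then $u_n\sim(\gamma-D)n^{-\gamma}$, and $n^D\Phi_n$ has a positive limit. So B1 to B4 hold, and (2.1) gives $Z_n^\gamma(u)\sim n^{-\gamma}$ for either sign of $D-\gamma$. By (3.4),

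$$d=\dot y+f(y)\sim\eta e^{-\kappa t}.$$

Suppose that (3.3) held with remainder $o(n^{-\kappa})$ for some solution $x$. The function $v=y-x$ satisfies $\dot v=O(|v|)+d$, so Gronwall's inequality between grid points would give $v(t)=o(e^{-\kappa t})$. Integrating $\dot v$ over $[t,t+1]$ contradicts the last display.

**Example 3.2** (Assumption B4). In $R^4$, let

$$f(s,p,q,v)=(s^2,\ sq,\ -sp,\ 2(1+q)v).$$

The first three equations of (1.2) have the solution $((t+1)^{-1},\cos\log(t+1),\sin\log(t+1))$. Let the first three coordinates of $X_n$ be its value at $t=\log n$. This requires disturbances of order $1/n$. Let the fourth coordinate satisfy $V_1=0$ and

$$V_{n+1}=(1-a_n/n)V_n-e_n/n,\qquad a_n=2+2\sin\log(1+\log n),$$

where the $e_n$ are independent standard normal variables. Then B2 holds, and B3 holds almost surely with $\gamma=1/2$. If $w_n$ denotes the tails of $(e_n)$, then

$$V_{n+1}-w_n=(1-a_n/n)(V_n-w_{n-1})-a_nw_{n-1}/n.$$

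Since $0\le a_n\le4$, this shows that B1 holds too.

Consider any solution $x$ with $X_{n+1}-x(\log n)\to0$. Its third coordinate is $\sin\log t+o(1)$. Its fourth coordinate is therefore a multiple of

$$\exp\{-t(2+\sin\log t-\cos\log t+o(1))\}=o(e^{-t/2}).$$

Thus $X_{n+1}-x(\log n)=O^*(n^{-1/2})$ would force $V_n=O^*(n^{-1/2})$.

However, there are $c>1$ and arbitrarily large $m$ such that $a_j\le1/4$ for $m\le j\le n=\lfloor m^c\rfloor$. The terms $e_m,\dots,e_{2m}$ alone contribute at least $C^{-1}(mn)^{-1/2}$ to the variance of the normal variable $V_{n+1}$. If $(1+1/c)/4<\delta<1/2$, then $n^\delta|V_{n+1}|\to\infty$ in probability along these $n$. So, almost surely, no solution of (1.2) is within $O^*(n^{-1/2})$ of the path.

We turn to noise which depends on the iterate.

**Lemma 3.6.** *Assume B1 and B5. Then B3 holds with $\gamma=1/2$. If a reference curve $z$ satisfies*

$$\|X_n-z_n\|+\|f(X_n)-g(X_n)\|=O^*(n^{-1/3}), \tag{3.8}$$

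*then*

$$\sum_{j\le n}\bigl(e_j(X_j)-e_j(z_j)\bigr)=O^*(n^{1/3}). \tag{3.9}$$

**Proof.** Fix a small $\varepsilon>0$ and a large $n$. All time indices below lie in $[n,2n)$. On this range, the distance between two reference curves changes by at most a constant factor. Let $z^a$ be the reference curve with $z^a_a=X_a$. These curves stay in a fixed bounded set, so one value of $M$ in B5 suffices. Put

$$R=n^{-1/3}+\max_{n\le j<2n}\|f(X_j)-g(X_j)\|.$$

This quantity is bounded as $n\to\infty$.

We first bound $\Delta=\max_{a\le j\le a+m}\|X_j-z_j^a\|$ for $m\ge1$. The increment of $X_j-z_j^a$ is $-j^{-1}$ times

$$(f-g)(X_j)+[g(X_j)-g(z_j^a)]+O(j^{-1})+e_j(z_j^a)+[e_j(X_j)-e_j(z_j^a)].$$

Use (2.2) and partial summation for the fourth term, and (2.4) for the fifth. This gives

$$\Delta\le Cn^{\varepsilon-1}(mR+m^{1/2}+m\Delta).$$

For $m\le n^{1-2\varepsilon}$, the last term can be absorbed on the left. A longer interval splits into $O(n^{2\varepsilon})$ intervals of this length, and we add the distances between the successive reference curves. Thus $\Delta\le Cn^{3\varepsilon-1}(mR+m^{1/2})$ for all $m\le n$.

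Let $m_0=\lceil(n/R)^{1/2}\rceil$. Since $R^3\ge1/n$, we have $m^{1/2}\le mR$ for $m\ge m_0$. Therefore

$$\|X_j-z^a_j\|\le Cn^{3\varepsilon-1}mR\qquad(a\le j\le a+m,\ \ m_0\le m\le n). \tag{3.10}$$

Put $m_i=2^im_0$ and $a_i(j)=n+m_i\lfloor(j-n)/m_i\rfloor$. Let $q=O(\log n)$ be the first index with $m_q\ge n$, so that $a_q(j)=n$. Then

$$e_j(X_j)-e_j(z_j^n)=\bigl[e_j(X_j)-e_j(z_j^{a_0(j)})\bigr]+\sum_{i<q}\bigl[e_j(z_j^{a_i(j)})-e_j(z_j^{a_{i+1}(j)})\bigr].$$

Sum this identity over $n\le j\le l$. There are at most $2n/m_0$ blocks on which $a_0$ is constant. By (2.4) and (3.10), the first bracket contributes at most

$$C\frac n{m_0}\,n^\varepsilon\bigl(1+n^{3\varepsilon-1}m_0^2R\bigr)\le Cn^{4\varepsilon}(nR)^{1/2}.$$

On a block where $a_i$ is constant, so is $a_{i+1}$. By (3.10), the two corresponding curves are within $Cn^{3\varepsilon-1}m_iR$ of each other. By (2.3), level $i$ contributes at most

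$$C\frac n{m_i}\,n^\varepsilon\bigl(1+(n^{3\varepsilon-1}m_i^2R)^{1/2}\bigr)\le Cn^{4\varepsilon}(nR)^{1/2}.$$

As $\varepsilon$ is arbitrary,

$$\max_{n\le l<2n}\Bigl\|\sum_{j=n}^l\bigl(e_j(X_j)-e_j(z_j^n)\bigr)\Bigr\|=O^*\bigl((nR)^{1/2}\bigr). \tag{3.11}$$

Since $R$ is bounded, (3.11) and (2.2) give B3 with $\gamma=1/2$, on summing over dyadic $n$. Under (3.8), the right side of (3.11) is $O^*(n^{1/3})$. By (2.3), replacing $z^n$ by $z$ also costs $O^*(n^{1/3})$. Summing over dyadic $n$ gives (3.9). □

**Theorem 3.3.** *Assume B1, B2, B4 and B5. Let $z$ be a reference curve satisfying (3.8); if $g=f$, such a curve always exists. Put $\tilde u_j=e_j(z_j)$. Then, for a solution $x$ of (1.2),*

$$X_{n+1}=x(\log n)+Z_n^{1/2}(\tilde u)+O^*\bigl(n^{-2/3}+n^{-(1+\eta)/2}\bigr). \tag{3.12}$$

*Assumption B4 may be omitted if $X_n$ converges or if its limit set is a periodic orbit.*

**Proof.** By Lemma 3.6, B3 holds with $\gamma=1/2$. Hence Lemma 3.4 gives the last assertion. When $g=f$, the solution in Theorem 3.1 is a reference curve satisfying (3.8).

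Put $u'=u-\tilde u$. By (3.9) and Lemma 3.2, $Z_n^{2/3}(u')=O^*(n^{-2/3})$. Moreover,

$$Z_n^{1/2}(u')=Z_n^{2/3}(u')-\Phi_nP_{1/2}c,\qquad c=\sum_{j\ge1}j^{-1}(P_{1/2}-P_{2/3})\Phi_j^{-1}u'_j.$$

The series converges by the same lemma. Thus

$$Z_n^{1/2}(u)+\Phi_nP_{1/2}c=Z_n^{1/2}(\tilde u)+O^*(n^{-2/3}).$$

Apply Theorem 3.1 with this $c$. □

## 4. The one-dimensional RM and KW processes

Let $k=1$, and suppose first that the disturbances have the following form.

**B6.** We have $u_n=n^{-\gamma}\beta_n+n^{1/2-\gamma}e_n$ with $0<\gamma\le1/2$. Almost surely, $\beta_n$ is bounded and

$$\sum_{j\le t}e_j=\sigma B(t)+o\bigl((t\log\log t)^{1/2}\bigr),$$

where $B$ is a standard Brownian motion and $\sigma>0$.

For the RM process, $\gamma=1/2$ and $\beta_n=0$. For the KW process with objective $M$, gains $\alpha/n$ and spans $cn^{-1/6}$, we have $\gamma=1/3$ and $f=\alpha M'$. In that case $\beta_n$ is bounded if $X_n\to0$ and $M'''$ is continuous near $0$.

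**Theorem 4.1.** *Assume B1, B2 and B6, and suppose that $X_n\to0$ almost surely. Suppose that $\delta=f'(0)-\gamma\ne0$. Then there is a standard Brownian motion $W$ such that, almost surely, some solution $x$ of (1.2) satisfies*

$$n^\gamma\bigl(X_{n+1}-x(\log n)\bigr)=\frac{\sigma}{(2|\delta|)^{1/2}}\,n^{-\delta}W(n^{2\delta})+o\bigl((\log\log n)^{1/2}\bigr) \tag{4.1}$$

*and*

$$\limsup_{n\to\infty}\frac{n^\gamma(X_{n+1}-x(\log n))}{(2\log\log n)^{1/2}}=\frac{\sigma}{(2|\delta|)^{1/2}}. \tag{4.2}$$

**Proof.** By B6 and partial summation, $w_n=O(r_n)$. Hence (3.6) applies. Put $K(s)=-s^\delta1\{s\le1\}$ if $\delta>0$, and $K(s)=s^\delta1\{s>1\}$ if $\delta<0$. Define

$$S(t)=\sum_jK(j/t)j^{-1/2}e_j,\qquad U(t)=\int_0^\infty K(s/t)s^{-1/2}\,dB(s).$$

Since $\beta_n$ is bounded, $n^\gamma\bar Z_n^\gamma(u)=S(n)+O(1)$. Integration by parts and B6 give $S(t)-\sigma U(t)=o((\log\log t)^{1/2})$.

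The Gaussian process $t^\delta U(t)$ has covariance $\min(s^{2\delta},t^{2\delta})/(2|\delta|)$. It therefore equals $(2|\delta|)^{-1/2}W(t^{2\delta})$ for a standard Brownian motion $W$. This proves (4.1).

Now apply the law of the iterated logarithm to $W$, at infinity if $\delta>0$ and at zero if $\delta<0$. Since $S(t)=(n/t)^\delta S(n)$ for $n\le t<n+1$, the upper limit is unchanged when $t$ is restricted to integers. This proves (4.2). □

**Remark.** The theorem includes flat roots. For the RM process with $f(x)=x^3$, the centering $x(\log n)$ is either $0$ or $\pm(2\log n+c)^{-1/2}$, and the constant in (4.2) is $\sigma$.

Our last application is the RM process for a $p$th quantile,

$$X_{n+1}=X_n-\alpha n^{-1}\bigl(1\{\xi_n\le X_n\}-p\bigr),\qquad\alpha>0. \tag{4.3}$$

We write $F(I)$ for the mass which a distribution function $F$ gives to an interval $I$.

**B7.** The distribution function $F$ is Lipschitz, $F(x)=p+F'(0)x+O(x^2)$ as $x\to0$, and $D=\alpha F'(0)\ge2/3$.

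**B8.** For each $\varepsilon>0$ there is a $C$ such that

$$\bigl|\#\{j\in J:\xi_j\in I\}-|J|F(I)\bigr|\le Cn^\varepsilon\bigl(1+(|J|F(I))^{1/2}\bigr)$$

for all $n$, all intervals of integers $J\subset[n,2n)$, and all real intervals $I$.

**Theorem 4.2.** *Under B7 and B8, the process (4.3) satisfies*

$$\rho_n:=X_{n+1}+\alpha\sum_{j\le n}j^{-1}(j/n)^D\bigl(1\{\xi_j\le0\}-p\bigr)=O^*(n^{-2/3}). \tag{4.4}$$

*If $F$ is uniform on $[-1,1]$, $p=1/2$, $\alpha=2$ and $X_1=0$, then there are data satisfying B8 for which $n^{2/3}\rho_n\to-1/2$. Hence the exponent $2/3$ cannot be increased in (4.4) or in Theorem 3.3.*

**Proof.** Put $f=\alpha(F-p)$ and $e_j(x)=\alpha(1\{\xi_j\le x\}-F(x))$. Then B5 holds with $g=0$.

Fix $x>0$. We have $f(x)>0$, the series $\sum e_j(x)/j$ converges, and

$$X_{j+1}-X_j\le-j^{-1}(f(x)+e_j(x))\quad\text{whenever }X_j\ge x.$$

Since the steps tend to zero, every excursion above $x$ ends, and the heights of these excursions tend to zero. The same argument applies below $-x$. Thus $X_n\to0$.

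By Lemma 3.6 and Theorem 3.2(ii),

$$X_{n+1}=n^{-D}c+\bar Z_n^{1/2}(u)+O^*(n^{-1})=O^*(n^{-1/2}).$$

So (3.8) holds with $z=0$. As $D\ge2/3$, we have $\bar Z_n^{1/2}=\bar Z_n^{2/3}$. By (3.9) and Lemma 3.2, replacing $u_j$ by $e_j(0)$ costs $O^*(n^{-2/3})$. This proves (4.4).

*Construction of the data.* In the uniform case $D=1$. The recursion is $X_{j+1}=X_j-s_j/j$, where $s_j=2\cdot1\{\xi_j\le X_j\}-1$. Put

$$h_j=\tfrac13j^{-2/3},\qquad \zeta_j=\tfrac12h_j\cos(2\pi j^{1/3}).$$

We make $X_j$ follow $\zeta_j$, and we let observations fall near $0$ only when $\zeta_j$ is at a crest.

If $j$ is a perfect cube, draw $\xi_j$ uniformly from $[-h_j,h_j]$, independently for different cubes. This determines $s_j$. Otherwise prescribe $s_j=1$ if $X_j\ge\zeta_j$, and $s_j=-1$ if $X_j<\zeta_j$. All the $X_j$ and $s_j$ are now functions of the data at cubes. We claim that

$$X_j=\zeta_j+O(1/j). \tag{4.5}$$

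Put $b_j=j|X_j-\zeta_j|$, and note that $\zeta_{j+1}-\zeta_j=O(j^{-4/3})$. If $b_j\ge1$ for all large $j$, then $|X_j-\zeta_j|$ decreases by $1/j$ at each step, up to summable errors. This is impossible, so $b_j<1$ infinitely often.

For large $j$ with $b_j\le4$, a step at a noncube gives $b_{j+1}\le\max(b_j-1/2,2)$. A step at a cube gives $b_{j+1}\le b_j+2$. Cubes are separated by more than four noncubes, so eventually $b_j\le4$. This proves (4.5).

At noncubes put $\xi_j=-s_jV_j$, where the $V_j$ are uniform on $[h_j,1]$, independent of each other and of the data at cubes. By (4.5), $|X_j|<h_j$ for large $j$, and then this choice produces the prescribed $s_j$. At the finitely many other noncubes, redefine $\xi_j=X_j-s_j$. Now (4.3) holds for every $j$.

*Verification of B8.* Finitely many data do not affect B8. We treat $I\subset[0,1]$; intervals in $[-1,0]$ are handled in the same way. Let $J\subset[n,2n)$ and $m=|J|$. At a cube, let $p_j=P(\xi_j\in I)$. At a noncube, let $p_j$ be the conditional probability that $-s_jV_j\in I$, given the data at cubes. We show that

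$$\sum_{j\in J}p_j=\tfrac12m|I|+O\bigl(1+(m|I|)^{1/2}\bigr). \tag{4.6}$$

Put $l_j=|I\cap[h_j,1]|$. At cubes, $p_j=(|I|-l_j)/(2h_j)$. This expression is a unimodal function of $j$ with values in $[0,1/2]$. The number of cubes up to $j$ is $\sum_{i\le j}h_i+O(1)$. By partial summation, the cubes contribute

$$\tfrac12\sum_{j\in J}(|I|-l_j)+O(1).$$

At noncubes, $p_j=(1-s_j)l_j/(2(1-h_j))$. They therefore contribute

$$\tfrac12\sum_{j\in J}(1-s_j)l_j+O\bigl(|I|(1+mn^{-2/3})\bigr).$$

By (4.5), the oscillation of $X_j$ over the steps in $J$ is

$$O\bigl(n^{-1}+\min(n^{-2/3},mn^{-4/3})\bigr)=O(m^{1/2}/n).$$

Since $s_j=j(X_j-X_{j+1})$ and $jl_j$ is nondecreasing, partial summation gives $\sum_Js_jl_j=O(|I|m^{1/2})$. As $|I|\le1$ and $m\le n$, (4.6) follows.

Apply Bernstein's inequality to the cubes, and conditionally to the noncubes. Then use the Borel-Cantelli lemma over all $J$ and all $I$ with endpoints in $n^{-1}\mathbb Z$. Almost surely, each of these counts differs from $\sum_Jp_j$ by

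$$O\Bigl(\log n+\bigl(\log n\sum_{j\in J}p_j\bigr)^{1/2}\Bigr),$$

uniformly in $I$ and $J$. A general interval lies between two grid intervals whose lengths differ by at most $2/n$. Together with (4.6), this proves B8 almost surely.

*The remainder.* The recursion gives $nX_{n+1}=\sum_{j\le n}(X_j-s_j)$. With $s_j^0=2\cdot1\{\xi_j\le0\}-1$, we obtain

$$n\rho_n=\sum_{j\le n}X_j-\sum_{j\le n}(s_j-s_j^0).$$

Comparison with an integral shows that the partial sums of $\zeta_j$ are bounded. So the first sum is $O(\log n)$, by (4.5).

At large noncubes, $s_j=s_j^0$. Along the cubes, $X_j/h_j\to1/2$, and eventually $s_j-s_j^0=2\cdot1\{0<\xi_j\le X_j\}$. The ratios $\xi_j/h_j$ at cubes are independent and uniform on $[-1,1]$. By the strong law, the second sum is asymptotic to $n^{1/3}/2$. Hence $n^{2/3}\rho_n\to-1/2$.

Finally, $f(x)=x$ near $0$ in this example. Every solution tending to $0$ has $x(\log n)=O(1/n)$, and $n\Phi_n$ is eventually constant. Thus the remainder in (3.12), with $g=0$ and $z=0$, is $\rho_n+O(1/n)$. □

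**Remark.** Under B7 and B8, the sample quantile is $O^*(n^{-1/2})$. Applying B8 to intervals of this length gives it a linear representation with remainder $O^*(n^{-3/4})$, as in Bahadur (1966). Theorem 4.2 shows that the same information about the data gives exactly the exponent $2/3$ for the RM process. This optimality concerns the class of all data satisfying B8, and particular models, such as independent data, may admit a smaller remainder.
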